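\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\LF}{L^2_{\mathcal{F}}}

\begin{document}

\title[A direct construction of insensitizing controls]{A direct construction of insensitizing controls for linear stochastic heat equations with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Baroun, Boulite, Elgrou and Oukdach on insensitizing controls for linear stochastic heat equations with dynamic boundary conditions. The hypotheses are theirs: the potentials are bounded and adapted, the control and observation regions intersect, the unperturbed initial state is zero, and the sources are square integrable after multiplication by $e^{M/t}$ for a suitable $M$. We correct the uncontrolled state by cut-off solutions of the homogeneous equation, chosen by the Riesz representation theorem. No backward equation or cascade system appears, and the one Carleman estimate that we need is proved in full. The construction also shows that a single localized control in the drift suffices: the two controls in the diffusion terms can be taken equal to zero.
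\end{abstract}
\maketitle

\section{Introduction and Main Results}

A control is called insensitizing if it cancels the first-order effect of an unknown error in the data on a given functional of the state. Such controls are usually obtained from a null controllability problem for a system of two coupled equations. For the stochastic heat equation with dynamic boundary conditions, we show that they can be built directly from the solutions of the uncontrolled equation.

We work in the setting of \cite{BBEO}. Let $T>0$, and let $G\subset\mathbb{R}^N$, $N\geq2$, be a bounded domain with smooth boundary $\Gamma$ and outer unit normal $\nu$. The sets $G_0,\cO\subset G$ and $\cO_\Gamma\subset\Gamma$ are nonempty and open. We write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$, and $\chi_E$ is the indicator function of a set $E$.

The complete probability space $(\Omega,\mathcal{F},\mathbb{P})$ carries a real Brownian motion $W$, with augmented natural filtration $\{\mathcal{F}_t\}_{t\ge0}$. The spaces $\LF(0,T;H)$ and $L^\infty_{\mathcal F}(0,T;H)$ consist of the adapted $H$-valued processes which are, respectively, square integrable and essentially bounded on $\Omega\times(0,T)$. The state space is
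\[
\LL=L^2(G)\times L^2(\Gamma),
\]
with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We usually omit the measures $dx$, $d\sigma$ and $dt$ from integrals.

The controlled equation is
\begin{equation}\label{sys}
\begin{cases}
dy-\Delta y\,dt=(\xi_1+a_1y+\chi_{G_0}u)\,dt+(a_2y+v_1)\,dW&\text{in }Q,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=(\xi_2+b_1y_\Gamma)\,dt+(b_2y_\Gamma+v_2)\,dW&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=0}=(y_0+\tau_1\widehat y_0,\;y_{0,\Gamma}+\tau_2\widehat y_{0,\Gamma}).
\end{cases}
\end{equation}
Here $\Delta_\Gamma$ is the Laplace--Beltrami operator, and
\[
a_1,a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(G)),\qquad b_1,b_2\in L^\infty_{\mathcal F}(0,T;L^\infty(\Gamma)).
\]
The source $\xi=(\xi_1,\xi_2)\in\LF(0,T;\LL)$ and the state $(y_0,y_{0,\Gamma})$ are given. The real numbers $\tau_1,\tau_2$ and the pair $(\widehat y_0,\widehat y_{0,\Gamma})$ describe the unknown error. The controls are $u\in\LF(0,T;L^2(G_0))$ and $(v_1,v_2)\in\LF(0,T;\LL)$, and the functional is
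\[
\Phi=\frac12\,\E\int_0^T\!\!\int_{\cO}y^2+\frac12\,\E\int_0^T\!\!\int_{\cO_\Gamma}y_\Gamma^2 .
\]

\begin{df}\label{def}
The controls $(u,v_1,v_2)$ insensitize $\Phi$ if
\[
\frac{\partial\Phi}{\partial\tau_1}\Big|_{\tau_1=\tau_2=0}=\frac{\partial\Phi}{\partial\tau_2}\Big|_{\tau_1=\tau_2=0}=0
\]
for every unit vector $(\widehat y_0,\widehat y_{0,\Gamma})$ of $L^2_{\mathcal F_0}(\Omega;\LL)$.
\end{df}

We prove \cite[Theorem 1.1]{BBEO} under the same hypotheses, with the additional conclusion that $v_1=v_2=0$.

\begin{thm}\label{main}
Suppose that $G_0\cap\cO\neq\emptyset$ and $(y_0,y_{0,\Gamma})=(0,0)$. There are constants $M,C>0$, depending only on $G$, $G_0$, $\cO$, $T$ and the $L^\infty$ norms of $a_1,a_2,b_1,b_2$, with the following property. Whenever
\[
|\xi|_M:=\big|e^{M/t}\xi_1\big|_{\LF(0,T;L^2(G))}+\big|e^{M/t}\xi_2\big|_{\LF(0,T;L^2(\Gamma))}<\infty,
\]
there is $u\in\LF(0,T;L^2(G_0))$ such that $(u,0,0)$ insensitizes $\Phi$ and
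\[
|u|_{\LF(0,T;L^2(G_0))}\leq C|\xi|_M .
\]
\end{thm}

Insensitizing controls were introduced by Lions \cite{Lions}. For deterministic heat equations, the basic results are due to Bodart and Fabre \cite{BF} and de Teresa \cite{dT}, and dynamic boundary conditions are treated in \cite{ZYG,SCM}. Stochastic equations with Dirichlet conditions were studied by Yan and Sun \cite{YS} and by Liu \cite{Liu}.

The closest work is that of Baroun, Boulite, Elgrou and Oukdach \cite{BBEO}. They reduce the problem to the controllability of a forward-backward cascade system. They then quote from \cite{BBEM} two stochastic Carleman estimates, one forward and one backward, combine them into a third estimate for the adjoint cascade, and conclude by duality. The controls $v_1,v_2$ correspond to the martingale terms in the backward estimate. The later papers \cite{BEMR}, on anisotropic equations with convection, and \cite{BER}, on coupled systems, also rely on backward Carleman estimates and use controls in the diffusion terms.

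Our proof rests on the following observation. Insensitivity means that the observed part of the state is orthogonal to every solution $q$ of the homogeneous equation. Let $\rho\ge0$ be a deterministic cut-off function, supported in $G_0\cap\cO$ and vanishing at $t=0$. Multiplication by $\rho$ commutes with the potentials, including those in the noise. Hence $\rho q$ is itself a state, reached from zero by a drift control supported in $G_0$. Moreover, $\E\int_Q\rho\,q\tilde q$ is an inner product on the homogeneous solutions. The required correction of the state is therefore given by the Riesz theorem, once we have an observability inequality for the forward equation alone.

Some remarks on the result and the method follow.

\begin{rmk}
Theorem \ref{main} answers the question in \cite[Remark 1.3]{BBEO} of whether $u$ alone can insensitize $\Phi$. To our knowledge, this conclusion is new. It says nothing about steering $y(T)$ to zero with one control. That is a different problem, for which a counterexample with Dirichlet conditions is given in \cite{HL}.
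\end{rmk}

\begin{rmk}
Apart from textbook tools, we use only the well-posedness and regularity facts stated in Section \ref{s2} and the existence of the Fursikov--Imanuvilov function \eqref{psi}. No Carleman, observability or controllability result is quoted. The Carleman estimate of Theorem \ref{carl} is known, being essentially a special case of \cite[Theorem 3.1]{BBEM}. If it is taken for granted, as in \cite{BBEO}, the proof reduces to Sections \ref{s3}, \ref{s42} and \ref{s5}.
\end{rmk}

\begin{rmk}
Several ingredients come from earlier work. The completion argument in Section \ref{s5} is the Hilbert uniqueness method \cite{HUM}, with a smooth weight as in \cite{EZ}. Prescribing a localized state and reading the control off the equation is the idea of the fictitious control method \cite{GP}. Here it replaces the local estimates for the adjoint cascade in \cite{dT,BBEO}. The deterministic Carleman estimate for dynamic boundary conditions is due to Maniar, Meyries and Schnaubelt \cite{MMS}, and we organize that computation by symmetric and antisymmetric parts as in \cite{Phung,CEMZ}. Liu \cite{Liu} showed by duality that a forward stochastic Carleman estimate follows from a deterministic one. We make this passage by subtracting a damped stochastic convolution, a device familiar from stochastic fluid mechanics \cite{Fl}.
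\end{rmk}

Section \ref{s2} fixes the functional setting. Section \ref{s3} states the orthogonality condition and constructs the localized states. Section \ref{s4} proves the observability inequality, and Section \ref{s5} proves Theorem \ref{main}. Throughout, $c$ and $C$ are positive constants which depend only on the data listed in Theorem \ref{main} and may change from line to line.

\section{Functional setting and well-posedness}\label{s2}

From now on a single letter $w$ stands for a pair $(w,w_\Gamma)$. For $k=1,2$, let $\HH^k$ be the space of pairs in $H^k(G)\times H^k(\Gamma)$ with $w_\Gamma=w|_\Gamma$. The form
\[
\fa(w,\eta)=\int_G\nabla w\cdot\nabla\eta+\int_\Gamma\nabla_\Gamma w\cdot\nabla_\Gamma\eta,\qquad w,\eta\in\HH^1,
\]
defines the nonnegative self-adjoint operator
\[
Aw=(-\Delta w,\;\partial_\nu w-\Delta_\Gamma w),\qquad D(A)=\HH^2,
\]
on $\LL$; see \cite[Proposition 2.1]{MMS}. Let $B_i$ be multiplication by $(a_i,b_i)$. We use two standard facts.

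\smallskip
\noindent\textbf{(F1)} If $r\in L^2_{\rm loc}(0,T;\HH^1)$ and, in the weak sense, $r'+Ar\in L^2_{\rm loc}(0,T;\LL)$, then
\[
r\in H^1_{\rm loc}(0,T;\LL)\cap L^2_{\rm loc}(0,T;\HH^2),
\]
and $\fa(r,r)$ is locally absolutely continuous with derivative $2\langle Ar,r'\rangle$. This is the usual parabolic regularity for a self-adjoint operator; see also \cite[Section 2]{MMS}.

\smallskip
\noindent\textbf{(F2)} Given $y(0)\in L^2_{\mathcal F_0}(\Omega;\LL)$ and $f,g\in\LF(0,T;\LL)$, the equation
\begin{equation}\label{abs}
dy+Ay\,dt=(B_1y+f)\,dt+(B_2y+g)\,dW
\end{equation}
has a unique weak solution $y\in\LF(0,T;\HH^1)\cap L^2(\Omega;C([0,T];\LL))$, and It\^o's formula holds for $\|y\|^2$ \cite[Theorems 4.2.4 and 4.2.5]{PR}. By Gronwall's lemma,
\begin{equation}\label{energy}
\E\|y(t)\|^2\leq C\,\E\|y(s)\|^2+C\,\E\int_s^t\big(\|f\|^2+\|g\|^2\big),\qquad 0\le s\le t\le T.
\end{equation}

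System \eqref{sys} is \eqref{abs} with $f=\xi+(\chi_{G_0}u,0)$ and $g=(v_1,v_2)$. Let $\cX$ be the vector space of all solutions of the homogeneous equation
\begin{equation}\label{hom}
dq+Aq\,dt=B_1q\,dt+B_2q\,dW,\qquad q(0)\in L^2_{\mathcal F_0}(\Omega;\LL).
\end{equation}

We also record a product rule. Let $\rho\in C^1([0,T];C^2(\overline G))$ be deterministic, with $\rho(t,\cdot)$ constant on $\Gamma$ for each $t$. For $q,\eta\in\HH^1$, Green's formula gives
\[
\fa(\rho q,\eta)-\fa(q,\rho\eta)=-\int_G(2\nabla\rho\cdot\nabla q+q\Delta\rho)\,\eta+\int_\Gamma(\partial_\nu\rho)\,q\eta .
\]
Testing \eqref{hom} against $\rho\eta$, we see that for $q\in\cX$ the process $\rho q$ solves \eqref{abs} with
\begin{equation}\label{leib}
f=\big(\rho_tq-2\nabla\rho\cdot\nabla q-q\Delta\rho,\;(\rho_t+\partial_\nu\rho)q_\Gamma\big),\qquad g=0 .
\end{equation}

\section{Reduction of the insensitizing control problem}\label{s3}

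Let $\chi$ denote multiplication by $(\chi_{\cO},\chi_{\cO_\Gamma})$ on $\LL$.

\begin{prop}\label{red}
Let $y$ solve \eqref{sys} with $\tau_1=\tau_2=0$. The controls insensitize $\Phi$ provided that
\begin{equation}\label{orth}
\E\int_0^T\langle\chi y,q\rangle=0\qquad\text{for all }q\in\cX .
\end{equation}
\end{prop}

\begin{proof}
The perturbed state is $y+\tau_1q^1+\tau_2q^2$, where $q^1,q^2\in\cX$ start from $(\widehat y_0,0)$ and $(0,\widehat y_{0,\Gamma})$. So $\Phi$ is a quadratic polynomial in $(\tau_1,\tau_2)$, and the coefficient of $\tau_i$ is $\E\int_0^T\langle\chi y,q^i\rangle$.
\end{proof}

Fix an open ball $G_1$ with $\overline{G_1}\subset G_0\cap\cO$, and $\zeta\in C_c^\infty(G_0\cap\cO)$ with $0\le\zeta\le1$ and $\zeta=1$ on $G_1$. For $q,\tilde q\in\cX$, put
\[
\beta(t,x)=t\zeta(x),\qquad (q,\tilde q)_\beta=\E\int_Q\beta^4q\tilde q,\qquad |q|_\beta^2=(q,q)_\beta .
\]

\begin{prop}\label{loc}
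For $q\in\cX$, define
\[
u_q=q\,(\partial_t-\Delta)(\beta^4)-2\nabla(\beta^4)\cdot\nabla q .
\]
Then $\beta^4q$ is the solution of \eqref{sys} with zero initial state, $\xi=0$ and controls $(u_q,0,0)$. Moreover,
\begin{equation}\label{cost}
|u_q|_{\LF(0,T;L^2(G_0))}\leq C|q|_\beta .
\end{equation}
\end{prop}

\begin{proof}
The function $\beta$ vanishes at $t=0$ and outside a compact subset of $G_0$. The first claim is therefore \eqref{leib} with $\rho=\beta^4$.

Now take $\rho=\beta^3$ and $p=\rho q$. The source $f$ in \eqref{leib} satisfies $\langle f,p\rangle=\int_G(\rho\rho_t+|\nabla\rho|^2)q^2$, by one integration by parts. It\^o's formula for $\|p\|^2$ gives
\[
\E\|p(T)\|^2+2\,\E\int_Q|\nabla p|^2=\E\int_Q\big[(2a_1+a_2^2)\rho^2+2\rho\rho_t+2|\nabla\rho|^2\big]q^2\leq C|q|_\beta^2 .
\]
Since $|u_q|\leq C(\beta^2|q|+\beta^3|\nabla q|)\leq C(\beta^2|q|+|\nabla p|)$ pointwise, \eqref{cost} follows.
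\end{proof}

\section{Carleman estimate and observability inequality}\label{s4}

\subsection{Carleman estimate for the forward equation}

By \cite[Lemma 1.1]{FI} (see also \cite[Lemma 2.68]{Coron} for smooth domains), there is $\psi\in C^4(\overline G)$ with
\begin{equation}\label{psi}
\psi>0\ \text{ in }G,\qquad\psi=0\ \text{ on }\Gamma,\qquad\nabla\psi\neq0\ \text{ on }\overline G\setminus G_1 .
\end{equation}
Let $\kappa$ be the maximum over $\overline G$ of the operator norm of the Hessian $D^2\psi$. Fix once and for all $\mu>0$ such that $\mu|\nabla\psi|^2>2\kappa$ on $\overline G\setminus G_1$. For a parameter $\lambda\geq\max(1,T^2,2T)$, set
\[
\ell(t)=\frac{\lambda}{t(T-t)},\qquad\varphi=e^{\mu\psi}-e^{2\mu|\psi|_\infty}<0,\qquad\alpha=\ell\varphi,\qquad\theta=e^\alpha .
\]
In this subsection, $c$ and $C$ do not depend on $\lambda$. From $\ell\geq4\lambda/T^2$ and $\ell'=(2t-T)\ell^2/\lambda$, we get
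\begin{equation}\label{ell}
\ell\geq1,\qquad 2|\ell'|\leq\ell^2,\qquad\ell+\ell^2+\ell|\ell'|+|\ell''|\leq C\lambda^{-1}\ell^3 .
\end{equation}
On $\Gamma$ we have $\nabla\alpha=-m\nu$, where $m=\mu\ell|\nabla\psi|\geq c\ell$. Put $h=\kappa\mu\ell e^{\mu\psi}$. Since $D^2\alpha=\mu\ell e^{\mu\psi}(\mu\nabla\psi\otimes\nabla\psi+D^2\psi)$, we have $D^2\alpha\geq-hI$ in $G$, and
\begin{equation}\label{convex}
D^2\alpha(\nabla\alpha,\nabla\alpha)-h|\nabla\alpha|^2\geq(\mu\ell e^{\mu\psi})^3|\nabla\psi|^2\big(\mu|\nabla\psi|^2-2\kappa\big)\geq\ell^3(c-C\chi_{G_1}).
\end{equation}

Extended by zero at $t=0$ and $t=T$, the function $\theta$ is an admissible multiplier in \eqref{leib}. Thus, for $q\in\cX$, the process $w=\theta q$ solves
\begin{equation}\label{conj}
dw+Aw\,dt=(V+K+B_1)w\,dt+B_2w\,dW,
\end{equation}
where
\[
Vw=\big((\alpha_t+|\nabla\alpha|^2)w,\;\alpha_tw_\Gamma\big),\qquad Kw=-\big(2\nabla\alpha\cdot\nabla w+w\Delta\alpha,\;mw_\Gamma\big).
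\]
We write $S=V-A$, and $V_t$ for the time derivative of the multiplier $V$. The first step is a deterministic inequality at a fixed time.

\begin{lm}\label{comm}
For $\lambda$ large enough, all $t\in(0,T)$ and all $w\in\HH^2$,
\[
c\,\ell^3\|w\|^2\leq\|Sw\|^2+2\langle Sw,Kw\rangle+\langle V_tw,w\rangle+C\ell^3\int_{G_1}w^2 .
\]
\end{lm}

\begin{proof}
Let $\cR$ stand for any quantity with $|\cR|\leq C\lambda^{-1}\ell^3\|w\|^2$. By \eqref{ell}, $\langle V_tw,w\rangle=\cR$. The norm $\|w\|$ includes the boundary values, so the divergence theorem gives
\begin{equation}\label{rem}
\ell\int_GX\cdot\nabla(w^2)=\cR,\qquad\ell\int_\Gamma Y\cdot\nabla_\Gamma(w^2)=\cR
\end{equation}
for fixed $C^1$ vector fields $X$ on $\overline G$ and $Y$ tangent to $\Gamma$.

In $G$ we have $w\,Kw=-\operatorname{div}(w^2\nabla\alpha)$. We integrate by parts, and the two boundary terms containing $\alpha_t$ cancel:
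\begin{equation}\label{VK}
\begin{aligned}
2\langle Vw,Kw\rangle&=2\int_Gw^2\,\nabla\alpha\cdot\nabla(\alpha_t+|\nabla\alpha|^2)+2\int_\Gamma m^3w^2\\
&=4\int_GD^2\alpha(\nabla\alpha,\nabla\alpha)\,w^2+2\int_\Gamma m^3w^2+\cR .
\end{aligned}
\end{equation}

Next, $-2\langle Aw,Kw\rangle$ is the sum of the following three integrals, each of which we integrate by parts:
\begin{align*}
-4\int_G\Delta w\,\nabla\alpha\cdot\nabla w&=4\int_GD^2\alpha(\nabla w,\nabla w)-2\int_G\Delta\alpha\,|\nabla w|^2+2\int_\Gamma m\big((\partial_\nu w)^2-|\nabla_\Gamma w|^2\big),\\
-2\int_Gw\,\Delta w\,\Delta\alpha&=2\int_G\Delta\alpha\,|\nabla w|^2+\int_G\nabla\Delta\alpha\cdot\nabla(w^2)-2\int_\Gamma\Delta\alpha\,w\,\partial_\nu w,\\
2\int_\Gamma mw(\partial_\nu w-\Delta_\Gamma w)&=2\int_\Gamma m|\nabla_\Gamma w|^2+\int_\Gamma\nabla_\Gamma m\cdot\nabla_\Gamma(w^2)+2\int_\Gamma mw\,\partial_\nu w .
\end{align*}
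In the sum, the terms $\Delta\alpha\,|\nabla w|^2$ cancel, and so do the terms $m|\nabla_\Gamma w|^2$. The terms containing $\partial_\nu w$ satisfy
\[
2m(\partial_\nu w)^2+2(m-\Delta\alpha)\,w\,\partial_\nu w\geq-\frac{(m-\Delta\alpha)^2}{2m}\,w^2\geq-C\ell w^2 .
\]
Together with \eqref{rem} and $D^2\alpha\geq-hI$, this gives
\begin{equation}\label{AK}
-2\langle Aw,Kw\rangle\geq-4\int_Gh|\nabla w|^2+\cR .
\end{equation}

Finally, $h$ is nonnegative and is constant on $\Gamma$, so
\[
\int_Gh|\nabla w|^2+\frac12\int_G\nabla h\cdot\nabla(w^2)\leq\fa(w,hw)=\langle Vw,hw\rangle-\langle Sw,hw\rangle .
\]
Using $4|\langle Sw,hw\rangle|\leq\|Sw\|^2+4\|hw\|^2$, \eqref{ell} and \eqref{rem}, we obtain
\begin{equation}\label{grad}
4\int_Gh|\nabla w|^2\leq\|Sw\|^2+4\int_Gh|\nabla\alpha|^2w^2+\cR .
\end{equation}
By \eqref{VK}, \eqref{AK} and \eqref{grad},
\[
\|Sw\|^2+2\langle Sw,Kw\rangle\geq4\int_G\big[D^2\alpha(\nabla\alpha,\nabla\alpha)-h|\nabla\alpha|^2\big]w^2+2\int_\Gamma m^3w^2+\cR .
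\]
We conclude by \eqref{convex} and $m\geq c\ell$, taking $\lambda$ large to absorb $\cR$.
\end{proof}

\begin{thm}\label{carl}
There is $\lambda_0$, depending only on the data listed in Theorem \ref{main}, such that for all $\lambda\geq\lambda_0$ and $q\in\cX$,
\begin{equation}\label{carleq}
\E\int_0^T\ell^3\|\theta q\|^2\leq C\,\E\int_0^T\!\!\int_{G_1}\ell^3\theta^2q^2 .
\end{equation}
\end{thm}

\begin{proof}
For $\eta\in\HH^1$, put $\cE_t(\eta)=\ell^4\|\eta\|^2+\ell^2\fa(\eta,\eta)$. The definitions and \eqref{ell} give
\begin{equation}\label{bounds}
\|(V+K+\ell^2)\eta\|^2+\ell^2\big|\langle V\eta,\eta\rangle-\fa(\eta,\eta)\big|+\ell^3\|\eta\|^2\leq C\cE_t(\eta).
\end{equation}
Let $w=\theta q$. Since $\ell^j\theta$ is bounded for every $j\geq0$, we have $\E\int_0^T\cE_t(w)<\infty$.

\smallskip
\noindent\emph{Step 1: removing the noise.} For $0<s\leq t<T$, define
\[
U(t,s)=\exp\Big(-\int_s^t\ell^2\Big)e^{-(t-s)A},\qquad z(t)=\int_0^tU(t,s)B_2(s)w(s)\,dW(s).
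\]
If $\gamma(t)=\exp\int_{T/2}^t\ell^2$, then $\gamma z$ is the usual stochastic convolution of $\gamma B_2w$ with $e^{-tA}$. Hence, on compact subintervals of $(0,T)$, the process $z$ is a weak solution of
\begin{equation}\label{OU}
dz+(A+\ell^2)z\,dt=B_2w\,dW .
\end{equation}
For $g\in\LL$ and $t>s$, the function $k(t)=U(t,s)g$ satisfies, by \eqref{ell},
\[
\big(\ell^2\|k\|^2\big)'=2\ell\ell'\|k\|^2-2\cE_t(k)\leq-\cE_t(k).
\]
Thus $\int_s^T\cE_t(U(t,s)g)\,dt\leq\ell(s)^2\|g\|^2$. It\^o's isometry and Fubini's theorem now give
\begin{equation}\label{zest}
\E\int_0^T\cE_t(z)\,dt=\E\int_0^T\!\!\int_s^T\cE_t\big(U(t,s)B_2(s)w(s)\big)\,dt\,ds\leq C\,\E\int_0^T\ell^2\|w\|^2 .
\end{equation}

\smallskip
\noindent\emph{Step 2: a pathwise estimate.} By \eqref{conj} and \eqref{OU}, almost every path of $r=w-z$ solves
\[
r'=Sr+Kr+F,\qquad F=B_1w+(V+K+\ell^2)z .
\]
By \eqref{bounds} and \eqref{zest}, almost surely $\int_0^T(\cE_t(r)+\|F\|^2)<\infty$. Fix such a path. By (F1), the function $J=\langle Vr,r\rangle-\fa(r,r)$ is locally absolutely continuous, and for almost every $t$ we have $r(t)\in\HH^2$ and
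\[
J'=\langle V_tr,r\rangle+2\langle Sr,Sr+Kr+F\rangle\geq\langle V_tr,r\rangle+\|Sr\|^2+2\langle Sr,Kr\rangle-\|F\|^2 .
\]
Lemma \ref{comm} therefore yields
\[
c\,\ell^3\|r\|^2\leq J'+\|F\|^2+C\ell^3\int_{G_1}r^2 .
\]
By \eqref{bounds}, $\ell^2|J|$ is integrable on $(0,T)$, whereas $\ell^2$ is not integrable near either endpoint. So $J$ tends to zero along some sequences $s_n\to0$ and $t_n\to T$. Integrating over $(s_n,t_n)$ and letting $n\to\infty$, we find
\begin{equation}\label{path}
c\int_0^T\ell^3\|r\|^2\leq\int_0^T\|F\|^2+C\int_0^T\!\!\int_{G_1}\ell^3r^2 .
\end{equation}

\smallskip
\noindent\emph{Step 3: absorption.} Take expectations in \eqref{path} and substitute $r=w-z$. By \eqref{bounds}, all the terms in $z$ are bounded by $C\,\E\int_0^T\cE_t(z)$. Hence, by \eqref{zest},
\[
\E\int_0^T\ell^3\|w\|^2\leq C\,\E\int_0^T\!\!\int_{G_1}\ell^3w^2+C\,\E\int_0^T\ell^2\|w\|^2 .
\]
The left side is finite and $\ell\geq4\lambda/T^2$, so the last term is absorbed for large $\lambda$.
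\end{proof}

\subsection{Observability inequality}\label{s42}

\begin{prop}\label{obs}
There are $M,C>0$, depending only on the data listed in Theorem \ref{main}, such that
\begin{equation}\label{obseq}
\E\int_0^Te^{-2M/t}\|q(t)\|^2\,dt\leq C|q|_\beta^2\qquad\text{for all }q\in\cX .
\end{equation}
\end{prop}

\begin{proof}
Fix $\lambda=\lambda_0$ and put $M=4\lambda|\varphi|_\infty/T$. On $(0,T/2)\times\overline G$ we have $\ell^3\theta^2\geq e^{-M/t}$. On $(0,T)\times G_1$ we have $\ell^3\theta^2\leq C\ell^{-4}\leq Ct^4=C\beta^4$. By \eqref{energy}, $\E\|q(t)\|^2\leq C\,\E\|q(t/2)\|^2$. The substitution $s=t/2$ and \eqref{carleq} then give
\[
\E\int_0^Te^{-2M/t}\|q(t)\|^2\,dt\leq C\,\E\int_0^{T/2}e^{-M/s}\|q(s)\|^2\,ds\leq C|q|_\beta^2 .\qedhere
\]
\end{proof}

\section{Main result: Proof of Theorem \ref{main}}\label{s5}

\begin{proof}[Proof of Theorem \ref{main}]
Take $M$ from Proposition \ref{obs}. Let $y^\circ$ solve \eqref{sys} with source $\xi$, zero initial state and zero controls. Since $e^{M/t}$ is decreasing, \eqref{energy} gives
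\[
\E\|y^\circ(t)\|^2\leq C\,\E\int_0^t\|\xi\|^2\leq Ce^{-2M/t}|\xi|_M^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{obseq},
\[
\Big|\E\int_0^T\langle\chi y^\circ,q\rangle\Big|\leq C|\xi|_M\,|q|_\beta\qquad\text{for all }q\in\cX .
\]
Inequality \eqref{obseq} also shows that $|\cdot|_\beta$ is a norm on $\cX$. By the Riesz theorem, the completion of $\cX$ in this norm contains an element $q^*$ such that $|q^*|_\beta\leq C|\xi|_M$ and
\begin{equation}\label{riesz}
\E\int_0^T\langle\chi y^\circ,q\rangle+(q^*,q)_\beta=0\qquad\text{for all }q\in\cX .
\end{equation}

Choose $q_n\in\cX$ converging to $q^*$. The map $q\mapsto u_q$ is linear, so by \eqref{cost} the controls $u_{q_n}$ converge in $\LF(0,T;L^2(G_0))$ to some $u$ of norm at most $C|\xi|_M$. Let $y$ solve \eqref{sys} with source $\xi$, zero initial state and controls $(u,0,0)$. By Proposition \ref{loc}, the corresponding state for the controls $(u_{q_n},0,0)$ is $y^\circ+\beta^4q_n$. By \eqref{energy}, these states converge to $y$ in $\LF(0,T;\LL)$. Since $\beta$ vanishes on $\Gamma$ and outside $\cO$, we obtain from \eqref{riesz}, for every $q\in\cX$,
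\[
\E\int_0^T\langle\chi y,q\rangle=\E\int_0^T\langle\chi y^\circ,q\rangle+\lim_{n\to\infty}(q_n,q)_\beta=0 .
\]
By Proposition \ref{red}, the controls $(u,0,0)$ insensitize $\Phi$.
\end{proof}

\section{Conclusion and further comments}

Under the hypotheses of Theorem \ref{main}, the insensitizing problem for \eqref{sys} is solved by one application of the Riesz theorem in a space of homogeneous solutions, with a control in the drift only. We close with three comments on the scope of the argument.

\begin{enumerate}
\item The control changes the state only on the support of $\zeta$, because $y-y^\circ=\lim\beta^4q_n$. This support can be placed in any ball contained in $G_0\cap\cO$, with $M$ and $C$ then depending on the ball. In particular, the boundary state is unchanged.
\item The condition $G_0\cap\cO\neq\emptyset$ is essential to the method, since the correction must be both produced by the control and seen by $\Phi$. The argument does not cover disjoint regions.
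\item The diffusion controls vanish because $g=0$ in \eqref{leib}, that is, because the noise coefficient commutes with cut-off functions. This fails in general for nonlinear or gradient-dependent noise, and those cases are not treated here.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BBEM}
M. Baroun, S. Boulite, A. Elgrou, and L. Maniar,
Null controllability for stochastic parabolic equations with dynamic boundary conditions,
\emph{J. Dyn. Control Syst.}, \textbf{29} (2023), 1727--1756.

\bibitem{BBEO}
M. Baroun, S. Boulite, A. Elgrou, and O. Oukdach,
Insensitizing controls for stochastic parabolic equations with dynamic boundary conditions,
arXiv:2411.18501 (2024).

\bibitem{BF}
O. Bodart and C. Fabre,
Controls insensitizing the norm of the solution of a semilinear heat equation,
\emph{J. Math. Anal. Appl.}, \textbf{195} (1995), 658--683.

\bibitem{BEMR}
S. Boulite, A. Elgrou, L. Maniar, and A. Rhandi,
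Carleman estimates for backward anisotropic stochastic parabolic equations with general dynamic boundary conditions and applications,
arXiv:2510.12345 (2025).

\bibitem{BER}
S. Boulite, A. Elgrou, and A. Rhandi,
Insensitizing control problems for coupled stochastic parabolic systems with state and gradient observations,
arXiv:2609.02712 (2026).

\bibitem{CEMZ}
S. E. Chorfi, G. El Guermai, L. Maniar, and W. Zouhair,
Impulse null approximate controllability for heat equation with dynamic boundary conditions,
arXiv:2202.13732 (2022).

\bibitem{Coron}
J.-M. Coron,
\emph{Control and Nonlinearity},
Math. Surveys Monogr. 136, American Mathematical Society, 2007.

\bibitem{EZ}
S. Ervedoza and E. Zuazua,
A systematic method for building smooth controls for smooth data,
\emph{Discrete Contin. Dyn. Syst. Ser. B}, \textbf{14} (2010), 1375--1401.

\bibitem{Fl}
F. Flandoli,
Dissipativity and invariant measures for stochastic Navier--Stokes equations,
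\emph{NoDEA Nonlinear Differential Equations Appl.}, \textbf{1} (1994), 403--423.

\bibitem{FI}
A. V. Fursikov and O. Yu. Imanuvilov,
\emph{Controllability of Evolution Equations},
Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GP}
M. Gonz\'alez-Burgos and R. P\'erez-Garc\'ia,
Controllability results for some nonlinear coupled parabolic systems by one control force,
\emph{Asymptot. Anal.}, \textbf{46} (2006), 123--162.

\bibitem{HL}
F. Huang and Z. Liu,
A counterexample to single-control null controllability of stochastic heat equations,
arXiv:2611.34337 (2026).

\bibitem{HUM}
J.-L. Lions,
Exact controllability, stabilization and perturbations for distributed systems,
\emph{SIAM Rev.}, \textbf{30} (1988), 1--68.

\bibitem{Lions}
J.-L. Lions,
Remarques pr\'eliminaires sur le contr\^ole des syst\`emes \`a donn\'ees incompl\`etes,
in \emph{Actas del Congreso de Ecuaciones Diferenciales y Aplicaciones (CEDYA)}, Universidad de M\'alaga, 1989, 43--54.

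\bibitem{Liu}
X. Liu,
Global Carleman estimate for stochastic parabolic equations, and its application,
\emph{ESAIM Control Optim. Calc. Var.}, \textbf{20} (2014), 823--839.

\bibitem{MMS}
L. Maniar, M. Meyries, and R. Schnaubelt,
Null controllability for parabolic equations with dynamic boundary conditions,
\emph{Evol. Equ. Control Theory}, \textbf{6} (2017), 381--407. Numbering as in arXiv:1311.0761.

\bibitem{Phung}
K. D. Phung,
Carleman commutator approach in logarithmic convexity for parabolic equations,
arXiv:1802.05949 (2018).

\bibitem{PR}
C. Pr\'ev\^ot and M. R\"ockner,
\emph{A Concise Course on Stochastic Partial Differential Equations},
Lecture Notes in Math. 1905, Springer, 2007.

\bibitem{SCM}
M. C. Santos, N. Carre\~no, and R. Morales,
An insensitizing control problem involving tangential gradient terms for a reaction-diffusion equation with dynamic boundary conditions,
arXiv:2407.09882 (2024).

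\bibitem{dT}
L. de Teresa,
Insensitizing controls for a semilinear heat equation,
\emph{Comm. Partial Differential Equations}, \textbf{25} (2000), 39--72.

\bibitem{YS}
Y. Yan and F. Sun,
Insensitizing controls for a forward stochastic heat equation,
\emph{J. Math. Anal. Appl.}, \textbf{384} (2011), 138--150.

\bibitem{ZYG}
M. Zhang, J. Yin, and H. Gao,
Insensitizing controls for the parabolic equations with dynamic boundary conditions,
\emph{J. Math. Anal. Appl.}, \textbf{475} (2019), 861--873.

\end{thebibliography}
\end{document}
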